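# An Exact Radius–Step Size Law for FedAvg under a Local Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study FedAvg with $T$ local steps of size $\eta$ on nonnegative $L$-smooth client losses satisfying $\|\nabla\Phi_k\|^2\le2\ell\Phi_k$. Their average $\Phi$ is assumed to obey $\|\nabla\Phi\|^2\ge\alpha\Phi$ only on a ball of radius $\rho$ around the initialization $w^0$. We show that convergence to a zero of $\Phi$ in this ball is governed by the inequality
$$\frac{4\Phi(w^0)}{\alpha\rho^2}+\frac{\eta^2(T-1)^2L^2\ell}{2\alpha}<1 .$$
With explicit correction terms for discretization and minibatch noise, it is sufficient for linear convergence. It requires no client-level Polyak–Łojasiewicz (PL) condition and no heterogeneity bound. As $\ell/\alpha\to\infty$, its boundary is the exact worst-case threshold for every number of clients $K\ge2$ and every $T\ge2$. We also determine the worst-case number of communication rounds, including its leading constant. For $\ell=L$, $\kappa=2L/\alpha$ and $\alpha\rho^2\ge6\Phi(w^0)$, it is $(1+o(1))\frac{3\sqrt3}{8}(1-\frac1T)\kappa^{3/2}\log(1/\epsilon)$.

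## 1 Introduction

In federated learning, $K$ clients minimize the average $\Phi$ of their losses $\Phi_k$ without pooling their data. In FedAvg (McMahan et al., 2017), each client takes several gradient steps and a server averages the results. For neural networks, a PL inequality can usually be verified only near the initialization. A convergence proof must therefore show both that the loss decreases and that the iterates stay in that neighborhood.

**The radius that FedAvg needs.** Chatterjee (2022) proved that gradient flow and small-step gradient descent reach a zero of $\Phi$ within distance $\rho$ when $4\Phi(w^0)<\alpha\rho^2$. The closest work to ours is Anonymous (n.d., Theorem 3.1), which treats FedAvg. It assumes a condition of Chatterjee's type for every client, together with
$$\alpha^2\rho^2>128e\,l_{\max}K\,\Phi(w^0),\tag{1}$$
where $l_{\max}$ is a samplewise smoothness constant. This squared radius exceeds Chatterjee's by the factor $32eKl_{\max}/\alpha$.

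**Q1:** *How much additional radius do local steps require?*

**The communication that FedAvg needs.** Let $\alpha_{\min}$ be the smallest client PL constant. The same theorem restricts the step size at least as strongly as
$$\eta T\le\frac{\alpha\,\alpha_{\min}}{16L^2l_{\max}}.\tag{2}$$
Its round bound is therefore of order at least $\kappa^2\log(1/\epsilon)$, where $\kappa=2L/\alpha$. Under a global PL inequality, the order $\kappa^{3/2}$ can be extracted from recent descent estimates (Wang et al., 2026, Lemma 8). Those estimates do not address the radius or locate the step size at which convergence fails.

**Q2:** *What is the best rate that a constant step size can guarantee on a given ball?*

**Contributions.** Put $q^2=4\Phi(w^0)/(\alpha\rho^2)$ and $\theta=\eta(T-1)L\sqrt{\ell/(2\alpha)}$.

➤ **Answer to Q1.** As $\ell/\alpha\to\infty$, local steps multiply Chatterjee's radius by exactly $(1-\theta^2)^{-1/2}$ in the worst case. The region of guaranteed convergence is thus the quarter disc $q^2+\theta^2<1$ (Theorems 3.1 and 4.1). The sufficient condition is nonasymptotic and covers minibatches. It removes both the client PL conditions and the factor $Kl_{\max}/\alpha$.

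➤ **Answer to Q2.** In the same limit, the worst-case relative decrease of the loss per round is $(1-\theta^2)\alpha\eta T$. Optimizing over the quarter disc gives the round complexity with its leading constant (Corollary 4.3).

## 2 FedAvg: Algorithm and Assumptions

Let $\Phi_{k,i}:\mathbb R^p\to[0,\infty)$ be continuously differentiable, and set
$$\Phi_k=\frac1n\sum_{i=1}^n\Phi_{k,i},\qquad\Phi=\frac1K\sum_{k=1}^K\Phi_k .$$

**Algorithm 1 (FedAvg).** In round $r$, client $k$ sets $w_k^{r,0}=w^r$ and computes
$$w_k^{r,t+1}=w_k^{r,t}-\eta\widehat\nabla\Phi_k(w_k^{r,t}),\qquad 0\le t<T .$$
Here $\widehat\nabla\Phi_k$ averages $\nabla\Phi_{k,i}$ over a uniform batch of size $b$, drawn independently for each client and step. The server then sets $w^{r+1}=\frac1K\sum_kw_k^{r,T}$.

Write $h=\eta T$ and $F_r=\Phi(w^r)$, and assume $F_0>0$. Let $\mathbb B$ be the closed ball of radius $\rho$ around $w^0$.

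**Assumption 2.1 (Smoothness).** Each $\nabla\Phi_k$ is $L$-Lipschitz.

**Assumption 2.2 (Samplewise smoothness).** $\|\nabla\Phi_{k,i}\|^2\le2l_{\max}\Phi_{k,i}$ for all $k,i$.

**Assumption 2.3 (Local PL inequality).** $\|\nabla\Phi\|^2\ge\alpha\Phi$ on $\mathbb B$, with $\alpha>0$.

Set $\ell=\min\{L,l_{\max}\}$. Let $\sigma^2=2l_{\max}/b$ for minibatches and $\sigma=0$ for full batches. In both cases $\mathbb E\|\widehat\nabla\Phi_k-\nabla\Phi_k\|^2\le\sigma^2\Phi_k$.

**Definition 2.4.** The radius parameter and the drift parameter are
$$q=\sqrt{\frac{4F_0}{\alpha\rho^2}},\qquad\theta=\eta(T-1)L\sqrt{\frac{\ell}{2\alpha}} .$$
With $\Gamma=\exp(2hL+\eta^2TL\sigma^2/2)$, the noise parameters are
$$\beta=\eta L\sigma\sqrt{\frac{\Gamma(T-1)}{2\alpha}},\qquad\nu=\frac{\Gamma\eta L\sigma^2}{\alpha K}.$$
Finally, let $A=1-(\theta+\beta)^2-\nu$.

**Assumption 2.5 (Radius–step size condition).** $hL<1$ and $q^2<(1-hL)A$.

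For full batches, the second inequality reads $q^2<(1-hL)(1-\theta^2)$.

**Remark 1.** Inequalities (1) and (2) imply Assumption 2.5 with $A\ge1/2$ (Appendix E). Theorem 3.1 below therefore covers the setting of Anonymous (n.d.), with a contraction factor no larger than their $1-h\alpha/4$.

Their bound is stated without a probability qualifier, which cannot hold for minibatches. Suppose that $b=1$ and every client has the two sample losses $x^2$ and $0$. Then nothing moves during the first $R$ rounds with probability $2^{-KTR}$. Our statement is accordingly probabilistic.

## 3 Convergence Analysis

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and 2.5 hold. Define*
$$\bar\rho=2\sqrt{\frac{F_0}{(1-hL)A\alpha}}<\rho ,$$
*and let $\mathcal E$ be the event that $w^r\in\mathbb B$ for all $r$.*

1. *We have*
$$\mathbb P(\mathcal E)\ge1-\frac{4\nu}{A}\Big(\frac{\bar\rho}{\rho-\bar\rho}\Big)^2 .$$
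*Almost surely on $\mathcal E$, the iterates converge to a point $w^*\in\mathbb B$ with $\Phi(w^*)=0$.*

2. *For every $R$, $\ \mathbb E[F_R\mathbf 1_{\mathcal E}]\le(1-h\alpha A/2)^RF_0$.*

3. *If $B:=1-\theta^2-13hL-4\beta-2\nu$ is positive, then for every $R$,*
$$\mathbb E[F_R\mathbf 1_{\mathcal E}]\le(1+hL)(1-h\alpha B)^RF_0 .$$

*For full batches these conclusions are deterministic, and $\|w^r-w^0\|\le\bar\rho$ for all $r$.*

**Essence of the proof.** A full-batch round is a gradient step on $\Phi$ with relative error at most $\theta$. Its direction is thus within angle $\arcsin\theta$ of steepest descent, which lengthens the path by at most $(1-\theta^2)^{-1/2}$ to leading order.

The error bound alone would give the rate $(1-\theta)h\alpha$. To obtain $1-\theta^2$, we show that the update direction is nearly the gradient of a function $V$, and we use $2\Phi-V$ as a Lyapunov function. The terms linear in the error then cancel. Two martingales control the noise. Appendix C gives the details.

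**Corollary 3.2.** *Let Assumptions 2.1–2.3 hold and let $T\ge2$.*

1. *If $q^2+\theta^2\le1-3\sqrt{\alpha/\ell}$, full-batch FedAvg stays in $\mathbb B$ and converges linearly to a zero of $\Phi$.*
2. *Fix $q,\theta>0$ with $q^2+\theta^2<1$. Suppose that $\ell/\alpha$, $bT\ell/l_{\max}$ and $bKT\sqrt{\alpha\ell}/l_{\max}$ tend to infinity. Then minibatch FedAvg satisfies $\mathbb P(\mathcal E)\to1$ and $B\to1-\theta^2$.*

## 4 Sharpness of the Radius and the Rate

The instances in this section have identical samples within each client. The results therefore hold for every batch size.

**Theorem 4.1.** *For each $\delta\in(0,1/2]$ there is a $\kappa_0$ with the following property. Let $\ell/\alpha\ge\kappa_0$, $K,T\ge2$ and $\eta,F_0>0$, and put $s=\min\{1,(1-\delta)\theta\}$. There is an instance on $\mathbb R^4$ that satisfies Assumptions 2.1 and 2.2, has initial loss $F_0$, obeys $\|\nabla\Phi\|^2\ge\alpha\Phi$ everywhere, and behaves as follows.*

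1. *If $s<1$, FedAvg converges to a point $w^\infty$, and for all $R$,*
$$\|w^\infty-w^0\|\ge2(1-\delta)\sqrt{\frac{F_0}{\alpha(1-s^2)}},\qquad F_R\ge\big(1-(1+\delta)(1-s^2)h\alpha\big)^RF_0 .$$
2. *If $s=1$, then $F_R\ge F_0$ for all $R$.*

*When $\theta\le2$, every client also satisfies $\|\nabla\Phi_k\|^2\ge2(1-\delta)\ell\,\Phi_k$ everywhere.*

**Essence of the proof.** We start from rank-one quadratic losses whose gradients are large but nearly cancel. Near a line inclined at angle $\arcsin s$ to steepest descent, we alter their Hessians so that every client drifts sideways in the same direction. A logarithmic cutoff makes this change while almost preserving $L$, $\ell$ and $\alpha$. We then tune the drift so that the server stays exactly on the line. Appendix D gives the details.

**Corollary 4.2.** *Let $K,T\ge2$, $\ell/\alpha\ge\kappa_0(\delta)$ and $q^2+\theta^2>(1-\delta)^{-2}$. Then on some instance satisfying Assumptions 2.1–2.3, FedAvg does not converge to a zero of $\Phi$ in $\mathbb B$.*

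Now fix $L,l_{\max},\alpha,\rho,F_0,K,T$ and use full batches. Let $R_\epsilon$ be the least $R$ for which a single $\eta$ guarantees the following on every instance satisfying Assumptions 2.1–2.3: all server iterates lie in $\mathbb B$, and $F_R\le\epsilon F_0$.

**Corollary 4.3.** *Fix $q\in(0,1)$. As $\ell/\alpha\to\infty$, uniformly in $K,T\ge2$ and $\epsilon\in(0,1/2]$,*
$$R_\epsilon=(1+o(1))\Big(1-\frac1T\Big)\frac{L\sqrt\ell}{\sqrt2\,\psi(q)\,\alpha^{3/2}}\log\frac1\epsilon,$$
*where*
$$\psi(q)=\max_{0\le\theta\le\sqrt{1-q^2}}\theta(1-\theta^2)=\begin{cases}2/(3\sqrt3),&q^2\le2/3,\\ q^2\sqrt{1-q^2},&q^2>2/3.\end{cases}$$

### 4.1 Discussion

➤ A nonzero client loss cannot have a PL constant above $2\ell$. The hard instances near the boundary almost attain this value, so client PL assumptions do not move the boundary.

➤ On a ball with $q^2\le2/3$, the asymptotically best step size is $1/\sqrt3$ times the step size at which FedAvg can stall.

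➤ Sharpness of the constants is asymptotic: the proof gives $\kappa_0=\exp(O(\delta^{-2}))$. We do not claim that the failure probability in Theorem 3.1 is optimal.

## 5 Assumption 2.5 for a Single Hidden Layer Network

Consider
$$f_w(x)=\frac1{\sqrt m}\sum_{j=1}^mv_j\tanh(w_j^\top x),\qquad\Phi_{k,i}(w)=\tfrac12\big(f_w(x_{k,i})-y_{k,i}\big)^2,$$
with fixed signs $v_j$, unit inputs and $|y_{k,i}|\le1$. Let $X$ be the matrix whose rows are the $nK$ inputs, and let $J(w)$ be the Jacobian of the $nK$ outputs. Suppose that $\lambda_0=\lambda_{\min}(J(w^0)J(w^0)^\top)>0$.

**Corollary 5.1.** *If*
$$m\ge\frac{128\,nK\|X\|^2F_0}{\lambda_0^2}\qquad\text{and}\qquad h\le\frac16\sqrt{\frac{\lambda_0}{nK}},$$
*then full-batch FedAvg converges to an interpolating network, and $F_R\le\big(1-\frac{3h\lambda_0}{16nK}\big)^RF_0$. For minibatches and fixed $h$, the probability of convergence to an interpolating network tends to one as $T\to\infty$.*

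Independent uniform signs give $\mathbb EF_0\le1$, and $\|X\|^2\le nK$ always holds. Anonymous (n.d., Corollary 4.6) treats $K$ and the normalized kernel eigenvalue as constants and takes a width of order $n^3$. Under that convention, order $n^2$ suffices here.

## 6 Conclusions

For large condition numbers, the worst-case behavior of constant-step FedAvg under a local PL inequality is determined by $q$ and $\theta$. It converges inside the ball when $q^2+\theta^2<1$, at rate $(1-\theta^2)\alpha\eta T$, and it can fail when $q^2+\theta^2>1$. We have not treated step size schedules, partial participation or generalization.

## References

- J. An and J. Lu. Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.
- Anonymous. Generalization of FedAvg under constrained Polyak-Łojasiewicz type conditions: A single hidden layer neural network analysis. Manuscript, n.d.
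- S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. arXiv:2111.03741, 2021.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.
- F. Haddadpour and M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.
- H. Li, K. Acharya and P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766, 2024.
- J. Lim, S. Kim and S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
- S. Maralappanavar et al. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *TMLR*, 2025.
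- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- T. Qin, S. R. Etesami and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.
- Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

## A Related Work

**Local PL conditions.** An and Lu (2023) extend Chatterjee's criterion to SGD, assuming a small initial loss and a positive lower bound on the loss near the boundary. Liu et al. (2023) allow large SGD steps under additional aiming conditions. Neither paper considers local updates.

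**Convergence of FedAvg.** Haddadpour and Mahdavi (2019) combine a PL inequality with bounded gradient diversity. Maralappanavar et al. (2025) obtain linear rates under PL and interpolation assumptions. Wang et al. (2026) control client gradients through the loss instead of a heterogeneity bound, as we also do. Qin et al. (2022) give a nonconvex instance on which FedAvg fails when $\eta T\ge2/L$. Glasgow et al. (2021) and Patel et al. (2026) prove convex lower bounds up to constant factors.

**Ideas used here.** Bounding path length through $\sqrt\Phi$ is Łojasiewicz's trapping argument; see Gupta et al. (2019) and Chatterjee (2022). The observation that FedAvg approximately follows a modified loss appears in Lim et al. (2025). Moreau envelopes describe its proximal variant (Li et al., 2024). Logarithmic cutoffs are a standard device in analysis. The Jacobian estimate behind Corollary 5.1 follows Oymak and Soltanolkotabi (2020). To our knowledge, the exact region, the exact rate and the matching construction are new.

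## B Useful Lemmas: One Round of FedAvg

A nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$. Together with Assumption 2.2 and Jensen's inequality, this gives
$$\|\nabla\Phi_k\|^2\le2\ell\Phi_k,\qquad\|\nabla\Phi\|^2\le2\ell\Phi .$$
Hence $\alpha\le2\ell$, and both $\sqrt{\Phi_k}$ and $\sqrt\Phi$ are $\sqrt{\ell/2}$-Lipschitz.

Throughout this appendix $hL<1$. We consider one round from $w$ to $w^+$, with local iterates $w_k^t$. Functions written without an argument are evaluated at $w$, and $g=\nabla\Phi(w)$. Let $u_k^t$ be the full-batch local iterates started at $w$, and put
$$D=\frac1{KT}\sum_k\sum_{t<T}\nabla\Phi_k(u_k^t).$$

**Lemma B.1.** *We have $\|u_k^t-w\|\le\eta t\sqrt{2\ell\Phi_k}$ and $\|D-g\|\le\theta\sqrt{\alpha\Phi}$.*

*Proof.* Since $\eta L<1$, the values $\Phi_k(u_k^t)$ do not increase in $t$. Each step therefore has length at most $\eta\sqrt{2\ell\Phi_k}$. By smoothness and Jensen's inequality,
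$$\|D-g\|\le\frac L{KT}\sum_k\sum_{t<T}\eta t\sqrt{2\ell\Phi_k}\le\frac{L\eta(T-1)}2\sqrt{2\ell\Phi}=\theta\sqrt{\alpha\Phi}.\tag{3}$$
This proves both claims. ∎

**Lemma B.2.** *Write $w^+=w-h(\bar D+N)$, where $\bar D$ is deterministic and $\mathbb EN=0$. Then*
$$\|\bar D-D\|\le\beta\sqrt{\alpha\Phi},\qquad hL\,\mathbb E\|N\|^2\le\nu\alpha\Phi .$$

*Proof.* The descent lemma gives
$$\mathbb E\Phi_k(w_k^{t+1})\le(1+\eta^2L\sigma^2/2)\,\mathbb E\Phi_k(w_k^t).$$
Put $e_{k,t}=\mathbb E\|w_k^t-u_k^t\|^2$. The gradient noise is conditionally centered, so
$$e_{k,t+1}\le(1+\eta L)^2e_{k,t}+\eta^2\sigma^2\,\mathbb E\Phi_k(w_k^t).$$
Iterating both bounds yields $e_{k,t}\le\Gamma\eta^2\sigma^2t\,\Phi_k$ for $t\le T$.

Since $\bar D=\frac1{KT}\sum_k\sum_{t<T}\mathbb E\nabla\Phi_k(w_k^t)$, we obtain
$$\|\bar D-D\|\le\frac L{KT}\sum_k\sum_{t<T}\sqrt{e_{k,t}}\le\eta L\sigma\sqrt{\Gamma(T-1)\Phi/2}=\beta\sqrt{\alpha\Phi}.$$
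Independence of the clients gives
$$h^2\,\mathbb E\|N\|^2=\frac1{K^2}\sum_k\mathbb E\|w_k^T-\mathbb Ew_k^T\|^2\le\frac1{K^2}\sum_ke_{k,T}\le\frac{\Gamma\eta h\sigma^2\Phi}K=\frac{h\nu\alpha\Phi}{L}.\qquad∎$$

**Lemma B.3.** *Let Assumptions 2.3 and 2.5 hold, let $w\in\mathbb B$, and put $c=\sqrt{(1-hL)A\alpha}$. Then*
$$\mathbb E\Phi(w^+)\le(1-h\alpha A/2)\Phi,\qquad\mathbb E\sqrt{\Phi(w^+)}\le\sqrt\Phi-\frac c2h\|\bar D\| .$$

*Proof.* Smoothness gives
$$\mathbb E\Phi(w^+)\le\Phi-h\langle g,\bar D\rangle+\frac{Lh^2}2\big(\|\bar D\|^2+\mathbb E\|N\|^2\big).$$
Substitute $2\langle g,\bar D\rangle=\|g\|^2+\|\bar D\|^2-\|\bar D-g\|^2$. The PL inequality and Lemmas B.1 and B.2 then give
$$\Phi-\mathbb E\Phi(w^+)\ge\frac h2\Big(A\alpha\Phi+(1-hL)\|\bar D\|^2\Big)\ge ch\|\bar D\|\sqrt\Phi .$$
The first inequality proves the first claim. If $\Phi>0$, the second claim follows from $\sqrt y\le\sqrt\Phi+(y-\Phi)/(2\sqrt\Phi)$. If $\Phi=0$, all sample gradients vanish and $w^+=w$. ∎

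**Lemma B.4.** *If $hL\le1/2$, there is a $2L$-smooth function $V$ such that, at every $w$,*
$$(1-hL)\Phi\le V\le\Phi,\qquad\|\nabla V-D\|\le2hL\,\theta\sqrt{\alpha\Phi}.$$

*Proof.* Set $V_{k,0}=\Phi_k$. For $1\le t<T$, set
$$V_{k,t}(w)=\min_u\Big\{\Phi_k(u)+\frac{\|u-w\|^2}{2\eta t}\Big\}.$$
Let $V$ be the average of these $KT$ functions.

For $t\ge1$ the minimization is strongly convex, and its solution satisfies $p_{k,t}=w-\eta t\nabla\Phi_k(p_{k,t})$. Since $\eta tL\le1/2$, the map $w\mapsto p_{k,t}$ is $2$-Lipschitz. Hence $V_{k,t}$ is differentiable, and its gradient $\nabla\Phi_k(p_{k,t})$ is $2L$-Lipschitz.

Taking $u=w$ shows that $\Phi_k(p_{k,t})\le V_{k,t}\le\Phi_k$. The Lipschitz bound on $\sqrt{\Phi_k}$ gives $\Phi_k(u)\ge\Phi_k-\sqrt{2\ell\Phi_k}\,\|u-w\|$. Minimizing over $u$ yields $V_{k,t}\ge(1-\eta t\ell)\Phi_k$. This proves the bounds on $V$.

The points $p_{k,t}$ and $u_k^i$, for $i<t$, all lie within $\eta t\sqrt{2\ell\Phi_k}$ of $w$. Therefore
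$$\|u_k^t-p_{k,t}\|\le\eta\sum_{i<t}\|\nabla\Phi_k(u_k^i)-\nabla\Phi_k(p_{k,t})\|\le2hL\cdot\eta t\sqrt{2\ell\Phi_k}.$$
Multiplying by $L$ and averaging as in (3) completes the proof. ∎

## C Proof of Theorem 3.1

Let $\tau=\inf\{r:w^r\notin\mathbb B\}$, so that $\mathcal E=\{\tau=\infty\}$. Let $\mathbb E_r$ denote expectation conditional on the history up to $w^r$. Let $\bar D_r$ and $N_r$ be the quantities of Lemma B.2 in round $r$.

**Part 2.** Lemma B.3 and induction give
$$\mathbb E[F_r\mathbf 1_{r<\tau}]\le(1-h\alpha A/2)^rF_0.\tag{4}$$
This proves part 2, because $\mathcal E\subseteq\{r<\tau\}$.

**Part 1.** Define the martingales
$$X_R=\sum_{r<R\wedge\tau}hN_r,\qquad Y_R=\sum_{r<R\wedge\tau}\Big(\sqrt{F_{r+1}}-\mathbb E_r\sqrt{F_{r+1}}\Big).$$
Summing the second inequality of Lemma B.3 gives
$$\frac c2\sum_{r<R\wedge\tau}h\|\bar D_r\|\le\sqrt{F_0}+Y_R.\tag{5}$$
Since $\bar\rho=2\sqrt{F_0}/c$, it follows that
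$$\|w^{R\wedge\tau}-w^0\|\le\bar\rho+Z_R,\qquad Z_R:=\frac2c|Y_R|+\|X_R\| .$$

By Lemma B.2, (4) and $\alpha\le2L$,
$$\mathbb E\|X_R\|^2\le\frac{h\nu\alpha}L\cdot\frac{2F_0}{h\alpha A}=\frac{2\nu F_0}{LA}\le\frac{\nu\bar\rho^2}A .$$
Because $\sqrt\Phi$ is $\sqrt{\ell/2}$-Lipschitz, the conditional variance of $\sqrt{F_{r+1}}$ is at most $\frac\ell2h^2\,\mathbb E_r\|N_r\|^2$. Thus $\mathbb EY_R^2\le\nu F_0/A$, and so $\mathbb EZ_R^2\le4\nu\bar\rho^2/A$.

The process $Z_R^2$ is a nonnegative submartingale. Doob's inequality gives
$$\mathbb P(\tau<\infty)\le\mathbb P\Big(\sup_RZ_R>\rho-\bar\rho\Big)\le\frac{4\nu\bar\rho^2}{A(\rho-\bar\rho)^2}.$$
For full batches $Z_R=0$, so the iterates stay within $\bar\rho$ of $w^0$.

Taking expectations in (5) gives $\mathbb E\sum_{r<\tau}h\|\bar D_r\|\le\bar\rho$. By Lemma B.2 and (4), $\mathbb E[\|N_r\|\mathbf 1_{r<\tau}]$ decays geometrically. Hence, almost surely on $\mathcal E$, the path has finite length and converges to some $w^*\in\mathbb B$. By (4), $\sum_rF_r<\infty$ almost surely on $\mathcal E$, so $\Phi(w^*)=0$.

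**Part 3.** Since $B>0$, we have $hL<1/13$ and Lemma B.4 applies. The function $W=2\Phi-V$ is $4L$-smooth and satisfies $\Phi\le W\le(1+hL)\Phi$.

Fix $w\in\mathbb B$. We have $\sqrt{\alpha\Phi}\le\|g\|$, and $\theta+\beta<1$ because $A>0$. Therefore
$$\|\bar D-g\|\le(\theta+\beta)\|g\|,\qquad\|\bar D\|\le2\|g\|,\qquad\|\bar D-\nabla V\|\le(\beta+2hL)\|g\| .$$
Write $\nabla W=(2g-\bar D)+(\bar D-\nabla V)$. Using $(\theta+\beta)^2\le\theta^2+2\beta$, we get
$$\langle\nabla W,\bar D\rangle=\|g\|^2-\|\bar D-g\|^2+\langle\bar D-\nabla V,\bar D\rangle\ge(1-\theta^2-4\beta-4hL)\|g\|^2 .$$
Smoothness of $W$ and Lemma B.2 now give
$$\mathbb EW(w^+)\le W-h\langle\nabla W,\bar D\rangle+2Lh^2\big(\|\bar D\|^2+\mathbb E\|N\|^2\big)\le W-h(B+hL)\|g\|^2 .$$
Finally, $\|g\|^2\ge\alpha W/(1+hL)$ and $B+hL\ge B(1+hL)$. Hence $\mathbb EW(w^+)\le(1-h\alpha B)W$. Iterating as in (4) and comparing $W$ with $\Phi$ proves part 3. ∎

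## D Proof of Theorem 4.1

Replacing each $\Phi_k(w)$ by $c^2\Phi_k(w/c)$ preserves $L,\ell,\alpha$ and scales the iterates by $c$. We may therefore use any convenient value of $F_0$. Instances in fewer than four dimensions are padded with unused coordinates.

### D.1 The construction

Fix a small $\xi>0$ and numbers $0<\mu\le\lambda\le\Lambda$. Assume that $\mu/\lambda$ is sufficiently small in terms of $\xi$. Constants in $O(\cdot)$ are absolute. Put
$$G=\sqrt{\mu\lambda},\qquad a=\xi G/\Lambda .$$

If $K=2$, let $j=1$ and $\omega_k=(-1)^k$. If $K\ge3$, let $j=2$ and $\omega_k=(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K)$. In both cases, the $\omega_k$ average to $0$ and the matrices $\omega_k\omega_k^\top$ average to $I/j$.

Use coordinates $w=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^j$, and let $w^0=(1,0,0)$. For $\varphi\in[0,\pi/2]$, define
$$u=(x-1)\sin\varphi-y\cos\varphi,\qquad z_k=\langle\omega_k,z\rangle,\qquad\varrho=\sqrt{u^2+\|z\|^2}.$$
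Thus $\varrho$ is the distance to the line $S=\{u=0,\ z=0\}$ through $w^0$. The gradients $e_x$ and $e_u$ of $x$ and $u$ are unit vectors with $\langle e_x,e_u\rangle=\sin\varphi$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Define
$$\chi=(1-\xi)\,\chi_0\Big(\xi^2\log\frac{\varrho}{ax}\Big)\quad\text{for }x>0,\qquad\chi=0\quad\text{for }x\le0,$$
with $\chi_0(-\infty)=1$. Then $\chi$ vanishes outside $\mathcal C=\{x>0,\ \varrho\le ax\}$, and it equals $1-\xi$ on $\mathcal C_0=\{\varrho<e^{-1/\xi^2}ax\}$.

For $\gamma\in[0,\Lambda]$, set
$$\Phi_k=Q_k+\chi P_k,\qquad Q_k=\tfrac12\big(\sqrt\mu\,x+\sqrt\lambda\,z_k\big)^2,\qquad P_k=\gamma uz_k-\tfrac\lambda2z_k^2 .$$

**Lemma D.1.** *Uniformly in $\gamma$ and $\varphi$, each $\Phi_k$ is nonnegative and $(1+O(\xi))\Lambda$-smooth. Moreover, everywhere,*
$$\|\nabla\Phi_k\|^2=(1+O(\xi))\,2\lambda\Phi_k,\qquad\|\nabla\Phi\|^2\ge(1-O(\xi))\,2\mu\Phi .$$

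*Proof.* On $\mathcal C$ we have $\varrho\le x$, so
$$\|\nabla\chi\|=O(\xi^2/\varrho),\quad\|\nabla^2\chi\|=O(\xi^2/\varrho^2),\quad|P_k|\le\Lambda\varrho^2,\quad\|\nabla P_k\|\le2\Lambda\varrho.\tag{6}$$
The function $\chi P_k$ is smooth except at the point where $x=\varrho=0$, if there is one. Near that point its value is $O(\Lambda\varrho^2)$ and its gradient is $O(\Lambda\varrho)$. It is therefore $C^1$ everywhere.

*Smoothness.* Away from that point, (6) gives
$$\nabla^2\Phi_k=(1-\chi)\lambda\,\omega_k\omega_k^\top+\chi\gamma\,(e_u\omega_k^\top+\omega_ke_u^\top)+O(G+\xi^2\Lambda).$$
Since $e_u\perp\omega_k$, the first two terms form a convex combination of matrices of norm at most $\Lambda$. Also $G\le\xi\Lambda$ when $\mu/\lambda$ is small. The Lipschitz bound on $\nabla\Phi_k$ follows, and it extends to the exceptional point by continuity.

*Client inequalities.* We have $\|\nabla Q_k\|^2=2(\mu+\lambda)Q_k$, which settles the claims outside $\mathcal C$. On $\mathcal C$ we have $\sqrt\lambda|z_k|\le\xi\sqrt\mu\,x$. Hence
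$$Q_k=(1+O(\xi))\mu x^2/2,\qquad\|\nabla Q_k\|=(1+O(\xi))Gx .$$
By (6),
$$|\chi P_k|\le\Lambda a^2x^2\le\xi^2\mu x^2,\qquad\|\nabla(\chi P_k)\|=O(\Lambda ax)=O(\xi Gx).$$
So $\Phi_k>0$ and $\|\nabla\Phi_k\|^2=(1+O(\xi))2\lambda\Phi_k$ on $\mathcal C$.

*The average.* Averaging over $k$ gives
$$\Phi=\tfrac12\big(\mu x^2+\lambda'\|z\|^2\big),\qquad\lambda'=\lambda(1-\chi)/j\ge\xi\lambda/2\ge\mu .$$
The vector $v=(\mu x,0,\lambda'z)$ satisfies $\|v\|^2\ge2\mu\Phi$. By (6) and $\|z\|\le\varrho$,
$$\|\nabla\Phi-v\|=\frac\lambda{2j}\|z\|^2\|\nabla\chi\|=O(\xi^2\lambda\|z\|)=O(\xi\|v\|).$$
This proves the PL inequality, which extends to the exceptional point by continuity. ∎

**Lemma D.2.** *There is an absolute constant $C_1$ with the following property. Suppose that $T\ge2$,*
$$\Theta:=\frac{\eta(T-1)\Lambda G}{2\mu}\le2,\qquad\sin\varphi\le(1-C_1\xi)\Theta .$$
*Then for some $\gamma\in[0,\Lambda]$, each server iterate $w^r$ lies on $S$ and has $x$-coordinate $\zeta^r$, where*
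$$\zeta=1-(1+O(\xi))\,h\mu\cos^2\varphi .$$
*If $\varphi=\pi/2$, then $w^r=w^0$ for all $r$.*

*Proof.* On $\mathcal C_0$, the loss $\Phi_k$ equals the quadratic
$$\tfrac\mu2x^2+(Gx+\gamma'u)z_k+\tfrac{\xi\lambda}2z_k^2,\qquad\gamma'=(1-\xi)\gamma .$$
Run gradient descent on this quadratic from $w^0$. The $z$-component has the form $\bar z_t\omega_k$. With $s=\sin\varphi$, the coordinates obey
$$\begin{aligned}x_{t+1}&=x_t-\eta\,(\mu x_t+G\bar z_t+s\gamma'\bar z_t),\\u_{t+1}&=u_t-\eta\,\big(s(\mu x_t+G\bar z_t)+\gamma'\bar z_t\big),\\\bar z_{t+1}&=\bar z_t-\eta\,(Gx_t+\gamma'u_t+\xi\lambda\bar z_t).\end{aligned}\tag{7}$$
This recursion is linear and does not depend on $k$.

Since $T\ge2$ and $\Theta\le2$, we have $h\Lambda\le8\sqrt{\mu/\lambda}$. We may thus assume that $h\Lambda<\xi e^{-1/\xi^2}/6$.

The quadratic has Hessian norm at most $2\Lambda$, and its initial gradient $\mu e_x+G\omega_k$ has norm at most $2G$. During $T$ steps, the gradient therefore changes by at most $2G(e^{2h\Lambda}-1)=O(h\Lambda G)$. The trajectory stays within $3hG=3h\Lambda a/\xi$ of $w^0$, and hence inside $\mathcal C_0$. It is therefore also the trajectory of gradient descent on $\Phi_k$.

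The same estimates, together with $hG^2=h\lambda\mu\le\xi\mu$, give
$$\bar z_t=-(1+O(\xi))\,\eta tG,\qquad\mu x_t+G\bar z_t=(1+O(\xi))\,\mu .$$
Summing the second line of (7) yields
$$u_T=h\mu\Big[(1+O(\xi))\frac\gamma\Lambda\Theta-(1+O(\xi))s\Big].$$
This is nonpositive at $\gamma=0$, and it is nonnegative at $\gamma=\Lambda$ if $C_1$ is large enough. Since $u_T$ is a polynomial in $\gamma$, we can choose $\gamma$ with $u_T=0$.

For this $\gamma$, subtract $s$ times the second line of (7) from the first, and sum over $t$. This gives
$$\zeta:=x_T=1-\eta(1-s^2)\sum_{t<T}(\mu x_t+G\bar z_t)=1-(1+O(\xi))h\mu\cos^2\varphi .$$
Averaging over clients cancels the $z$-components, so $w^1\in S$.

If $\varphi<\pi/2$, then $0<\zeta<1$. Both (7) and $\mathcal C_0$ are invariant under positive scaling of $(x,u,z)$, so the argument repeats in every round. If $\varphi=\pi/2$, then $x_T=1$ and the losses do not depend on $y$. Hence $w^1=w^0$. ∎

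### D.2 The case $\theta\le2$

Take
$$\mu=(1+C\xi)\alpha/2,\qquad\lambda=(1-C\xi)\ell,\qquad\Lambda=(1-C\xi)L .$$
For a large absolute constant $C$, Lemma D.1 gives Assumptions 2.1 and 2.2 and the PL constant $\alpha$. It also gives client PL constants of at least $(1-O(\xi))2\ell$.

We have $(1-O(\xi))\theta\le\Theta\le\theta$. Let $\xi$ be a sufficiently small absolute multiple of $\delta$. Then Lemma D.2 applies with $\sin\varphi=s=\min\{1,(1-\delta)\theta\}$, provided that $\ell/\alpha$ is large.

If $s=1$, the server never moves. If $s<1$, the iterates converge to $(0,-\tan\varphi,0)$, which lies at distance $(1-s^2)^{-1/2}$ from $w^0$. Here $F_0=\mu/2$, so $2\sqrt{F_0/\alpha}=1+O(\xi)$, and the distance bound follows. The rate bound follows from $F_R=\zeta^{2R}F_0$ and
$$\zeta^2\ge1-(1+\delta)(1-s^2)h\alpha>0 .$$

### D.3 The case $\theta>2$

Here $s=1$. We distinguish three ranges.

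**Range 1: $h\ell\le15$.** Decrease $L$ toward $\ell$, and then decrease both together if necessary, until $\theta=2$. Call the resulting constants $L'$ and $\ell'$. Either $\ell'=\ell$, or $L'=\ell'$ and
$$(\ell'/\alpha)^{3/2}\ge\frac{2\sqrt2}{h\alpha}\ge\frac{\ell}{6\alpha}.$$
After enlarging $\kappa_0$, Section D.2 applies to $(L',\ell')$ and makes $w^0$ a fixed point. That instance is also admissible for $(L,\ell)$.

**Range 2: $\eta\ell\ge2$.** Take $\Phi_k(x)=\ell x^2/2$ for all $k$. Since $|1-\eta\ell|\ge1$, the loss never decreases.

**Range 3: $h\ell>15$ and $\eta\ell<2$.** Work on $\mathbb R$ with $w^0=1$, and set
$$\mu=\alpha/2,\qquad\gamma=\ell/5,\qquad\Delta=3\mu/\gamma,\qquad\Phi(x)=\mu x^2/2 .$$
Fix a compactly supported $C^1$ function $H_0$ whose derivative is $1$-Lipschitz and satisfies $H_0'(t)=2+t$ on $[-3,3]$. Put
$$H(x)=\frac{\mu^2}\gamma H_0\Big(\frac{\gamma(x-1)}\mu\Big).$$
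Give $\lceil K/2\rceil$ clients the loss $\Phi-H$. Give the others $\Phi+cH$, where $c=\lceil K/2\rceil/\lfloor K/2\rfloor\in[1,2]$. The average loss is $\Phi$.

For large $\ell/\alpha$, the function $H$ is supported in $[1/2,3/2]$ and $|H|\le\mu/16$. All client losses are then nonnegative and $(\ell/2)$-smooth, so they are admissible. Since $\eta\ell<2$, every local update is a nondecreasing map of $\mathbb R$.

- We have $(\Phi+cH)'(1-\Delta)=\mu(1-\Delta-c)<0$. These clients therefore never go below $1-\Delta$.
- We have $(\Phi-H)'\le-\mu$ on $[1,1+\Delta]$. The trajectories of these clients are nondecreasing and gain at least $\eta\mu$ per step in this interval. Since $h\mu>\Delta$, they finish at or above $1+\Delta$.

The second group is at least as large as the first, so $w^1\ge1$. The round map is nondecreasing, so $w^r\ge1$ and $F_r\ge F_0$ for all $r$. ∎

## E Proofs of the Corollaries and of Remark 1

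**Corollary 3.2.** For $T\ge2$ and $\theta\le1$,
$$hL\le2\theta\sqrt{2\alpha/\ell}<3\sqrt{\alpha/\ell}.\tag{8}$$
Part 1 follows from $(1-hL)(1-\theta^2)\ge1-hL-\theta^2$.

For part 2, expressing $\eta$ through $\theta$ gives
$$\frac{\eta^2TL\sigma^2}2\le\frac{16\theta^2l_{\max}}{\ell bT},\qquad\beta^2=\frac{2\Gamma\theta^2l_{\max}}{\ell b(T-1)},\qquad\nu=\frac{2\sqrt2\,\Gamma\theta\,l_{\max}}{\sqrt{\alpha\ell}\,bK(T-1)} .$$
Hence $\Gamma\to1$ and $hL,\beta,\nu\to0$. Also $\bar\rho/\rho\to q/\sqrt{1-\theta^2}<1$. Theorem 3.1 now applies. ∎

**Corollary 4.2.** Use the instance of Theorem 4.1. If $s=1$, the loss stays at or above $F_0$. If $s<1$, the hypothesis gives
$$\|w^\infty-w^0\|\ge\frac{(1-\delta)q\rho}{\sqrt{1-(1-\delta)^2\theta^2}}>\rho.\qquad∎$$

**Corollary 4.3.** We have $h\alpha=c_T\theta$, where
$$c_T=\frac T{T-1}\cdot\frac{\sqrt2\,\alpha^{3/2}}{L\sqrt\ell}\longrightarrow0 .$$

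For the upper bound, fix $0<\theta<\sqrt{1-q^2}$. By (8) and part 3 of Theorem 3.1,
$$R_\epsilon\le(1+o(1))\frac{\log(1/\epsilon)}{c_T\,\theta(1-\theta^2)} .$$
Let $\theta$ approach the maximizer in the definition of $\psi(q)$.

For the lower bound, fix $\delta$ and take a step size that attains $R_\epsilon$. Its instance in Theorem 4.1 can neither stall nor leave $\mathbb B$. Hence $s=(1-\delta)\theta$ and $s^2\le1-(1-\delta)^2q^2$. It follows that
$$\epsilon\ge\Big(1-\frac{1+\delta}{1-\delta}\,c_T\,\psi\big((1-\delta)q\big)\Big)^{R_\epsilon}.$$
Take logarithms, let $\ell/\alpha\to\infty$, and then let $\delta\to0$. ∎

**Corollary 5.1.** The function $\tanh$ and its first two derivatives are bounded by $1$. Hence $|f_w|\le\sqrt m$, $\|\nabla_wf_w\|\le1$ and $\|\nabla_w^2f_w\|\le1/\sqrt m$. We may therefore take $L=3$ and $l_{\max}=\ell=1$, and we have $\lambda_0\le1$.

For $e\in\mathbb R^{nK}$, the $j$th block of $(J(w)-J(w^0))^\top e$ has norm at most $\|X\|\,\|w_j-w_j^0\|\,\|e\|/\sqrt m$. Thus
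$$\|J(w)-J(w^0)\|\le\|X\|\,\|w-w^0\|/\sqrt m .$$
On the ball of radius $\rho=\sqrt{m\lambda_0}/(2\|X\|)$, this gives $\|J(w)^\top e\|\ge\frac12\sqrt{\lambda_0}\|e\|$. Taking $e$ to be the residual vector proves Assumption 2.3 with $\alpha=\lambda_0/(2nK)$.

The hypotheses now give $q^2\le1/4$, $\theta\le1/2$ and $hL\le1/2$. For full batches, $A\ge3/4$ and $(1-hL)A\ge3/8>q^2$, so Theorem 3.1 applies. For minibatches with $h$ fixed, $\beta,\nu\to0$ as $T\to\infty$, so $\mathbb P(\mathcal E)\to1$. ∎

**Remark 1.** Since $\alpha_{\min}\le2\ell$, inequality (2) implies $h\le\alpha\ell/(8L^2l_{\max})$. Using $\alpha\le2\ell$ and $(T-1)/T^2\le1/4$, we obtain
$$hL\le\tfrac14,\qquad\Gamma\le e^{9/16}<2,\qquad\theta\le\tfrac18,\qquad\beta\le\tfrac18,\qquad\nu\le\frac1{2bKT}.$$
If $T\ge2$, then $A\ge11/16$. If $T=1$, then $\theta=\beta=0$ and $A\ge1/2$. In both cases, (1) gives
$$q^2<\frac1{16eK}<\frac38\le(1-hL)A.\qquad∎$$
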